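# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR DISCRETE-TIME STOCHASTIC OPTIMAL CONTROL WITH CONVEX CONTROL DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the maximum principle of Wu and Zhang for finite-horizon discrete-time stochastic control with convex control domains. The dynamics are Lipschitz, the costs have gradients of linear growth, and both are continuously differentiable. One exact formula for the increment of the cost yields the necessary condition and, under convexity, the sufficient condition. No variational equation is introduced and the state is never differentiated. Square-integrable controls and bounded conditional second moments of the noises replace the horizon-dependent moment assumption of the original theorem. The corresponding results for two kinds of stochastic games follow directly.

*2020 Mathematics Subject Classification.* Primary: 93E20, 93C55; Secondary: 91A15.

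*Key words and phrases.* Maximum principle, stochastic optimal control, discrete-time system, increment formula, stochastic game.

## 1. Introduction.

The maximum principle (MP) tests the optimality of a control by a pointwise condition on a Hamiltonian. For controlled diffusions its general form is due to Peng [13], and for deterministic difference equations an early reference is Halkin [5].

For discrete-time systems with multiplicative noise, the adjoint equation used below was introduced by Lin and Zhang [9]. Wu and Zhang [15] proved the necessary and the sufficient MP for convex control domains, random coefficients and dependent noises. With $N$ the horizon, they required noise moments of order at least $N+1$. Hu, Ji and Li [7] removed this dependence on $N$ in a model with distribution uncertainty, and He [6] did so for a robust problem with independent noises. Mean-field problems are treated in [1] and [2], and second-order conditions in [10].

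The proofs in [1], [6], [7] and [15] share one plan. They linearize the state equation, expand the cost in terms of the linearized state, and then eliminate that state by a duality relation. Thus a process that is absent from the theorem has to be constructed, estimated and shown to approximate the perturbed state.

The purpose of this paper is to prove Theorems 2.6 and 2.7 of [15], at full strength, without that process. We write the increment of the cost exactly as the linear term appearing in the MP plus the Taylor remainders of the Hamiltonians. Differentiability makes the remainders negligible, which gives necessity. Convexity makes them nonnegative, which gives sufficiency. Beyond elementary calculus, we use only basic properties of conditional expectation and dominated convergence.

The underlying idea is not new. Increment formulas go back to Rozonoer [14] in deterministic control; see [12] for a recent use in discrete time and [8] for a related expansion for diffusions. The convexity argument is that of Mangasarian [11]. Our contribution is to carry out this method under the hypotheses of [15], where it reduces the proof to three short lemmas and one passage to the limit.

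Section 2 contains the complete proof. Section 3 deduces the results for games, and Section 4 gives two examples. Section 5 compares the argument with earlier ones.

## 2. Maximum principle for the discrete-time stochastic optimal control problem.

### 2.1. Preliminaries and statement of the problem.

Vectors and matrices carry the Euclidean norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space with a filtration $\mathcal F_0\subset\cdots\subset\mathcal F_N$, and put $\mathcal T=\{0,\dots,N-1\}$. We write $L^2_k$ for the square-integrable $\mathcal F_k$-measurable random variables of any dimension. For $k\in\mathcal T$, the noise $W_k$ is $\mathbb R^d$-valued and $\mathcal F_{k+1}$-measurable. Throughout, we assume that for some constant $K$,

$$
\mathbb E\big[\,1+|W_k|^2\mid\mathcal F_k\big]\le K,\qquad k\in\mathcal T. \tag{1}
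$$

The noises need not be independent or centered.

Fix $\beta\ge2$ and nonempty convex sets $U_k\subset\mathbb R^m$. The set $\mathcal U$ of admissible controls consists of all $u=\{u_k,\ k\in\mathcal T\}$ such that $u_k$ is $U_k$-valued and $\mathcal F_k$-measurable with $\mathbb E|u_k|^\beta<\infty$. Problem (OCP) is to minimize over $\mathcal U$ the cost

$$
J(u)=\mathbb E\Big[\sum_{k\in\mathcal T}l(k,X_k,u_k)+h(X_N)\Big],
$$

where

$$
X_{k+1}=b(k,X_k,u_k)+\sigma(k,X_k,u_k)W_k,\qquad X_0=x_0\in\mathbb R^n .
$$

All coefficients may be random. To shorten the formulas, write $z=(x,v)$ and

$$
f_k(z)=\big(b(k,x,v),\ \sigma(k,x,v)\big)\in\mathbb R^{n\times(1+d)},\qquad V_k=\binom{1}{W_k},\qquad l_k(z)=l(k,x,v).
$$

At the final time put $U_N=\{0\}$, $u_N=0$, $f_N=0$ and $l_N(z)=h(x)$. With $z_k=(X_k,u_k)$, the problem becomes

$$
X_{k+1}=f_k(z_k)V_k,\qquad J(u)=\mathbb E\sum_{k=0}^N l_k(z_k). \tag{2}
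$$

For $0\le k\le N$, the functions $f_k$ and $l_k$ are assumed $\mathcal F_k$-measurable for fixed $z$ and continuously differentiable on $\mathbb R^n\times U_k$. Derivatives in $v$ are taken along the affine hull of $U_k$, since no other direction occurs below. All derivatives are then determined by limits of difference quotients, so they are $\mathcal F_k$-measurable too. We also assume that there are a constant $L\ge1$ and nonnegative $\zeta_k\in L^2_k$ such that, for all $z$,

**(A1)** $\ |\nabla f_k(z)|\le L$ and $|f_k(z)|\le\zeta_k+L|z|$;

**(A2)** $\ |\nabla l_k(z)|\le\zeta_k+L|z|$ and $|l_k(z)|\le\zeta_k^2+L|z|^2$.

**Remark 1.** This setting contains that of [15]. There the filtration is generated by the noises, and $\mathbb E[|W_k|^\alpha\mid\mathcal F_k]$ is bounded for some $\alpha>2$. This gives (1) by Jensen's inequality. Hypotheses (H1) and (H2) of [15] say that $\nabla f_k$ and $f_k(0)$ are bounded, $|\nabla l_k(z)|\le C(1+|x|+|v|)$, and $l_k(0)$ is integrable. By the mean value inequality they imply (A1) and (A2), with $L$ large and $\zeta_k=L+|l_k(0)|^{1/2}$. The remaining hypothesis (H3), namely $\alpha\ge N+1$ and $\beta=2\alpha/(\alpha-N+1)$, is not needed.

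**Lemma 2.1.** *Assume (A1) and (A2). If $k\in\mathcal T$ and $\xi\in L^2_k$, then $|\xi||V_k|\in L^2_{k+1}$. Consequently, for every $u\in\mathcal U$, both $z_k$ and $f_k(z_k)$ belong to $L^2_k$ for all $k$, and $J(u)$ is finite.*

*Proof.* Conditioning on $\mathcal F_k$ and using (1) gives $\mathbb E[|\xi|^2|V_k|^2]\le K\,\mathbb E|\xi|^2$. If $z_k\in L^2_k$, then $f_k(z_k)\in L^2_k$ by (A1), and so $X_{k+1}\in L^2_{k+1}$ by (2). Induction and (A2) finish the proof. $\square$

### 2.2. The adjoint equation.

Fix any $u^*\in\mathcal U$, with state $X^*$, and put $z_k^*=(X_k^*,u_k^*)$. The Hamiltonian of [15] is

$$
H(k,x,v,p,q)=\langle b(k,x,v),p\rangle+\langle\sigma(k,x,v),q\rangle+l(k,x,v).
$$

Given $Y_k=(P_k,Q_k)$ with values in $\mathbb R^{n\times(1+d)}$, we abbreviate

$$
H_k(z)=\langle f_k(z),Y_k\rangle+l_k(z),\qquad \Lambda_k=\partial_xH_k(z_k^*),\qquad \Gamma_k=\partial_vH_k(z_k^*).
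$$

Thus $H_k(z)=H(k,x,v,P_k,Q_k)$ for $k\in\mathcal T$, while $H_N(z)=h(x)$ and $\Lambda_N=h_x(X_N^*)$. The adjoint equation is the backward recursion

$$
Y_N=0,\qquad Y_k=\mathbb E\big[\Lambda_{k+1}V_k^\top\mid\mathcal F_k\big],\quad k\in\mathcal T. \tag{3}
$$

In components, $P_k=\mathbb E[\Lambda_{k+1}\mid\mathcal F_k]$ and $Q_k=\mathbb E[\Lambda_{k+1}W_k^\top\mid\mathcal F_k]$. This is exactly equation (8) of [15]. By (A1) and (A2),

$$
|\nabla H_k(z)|\le\rho_k+L|z-z_k^*|,\qquad\text{where }\ \rho_k=L|Y_k|+\zeta_k+L|z_k^*|. \tag{4}
$$

**Lemma 2.2.** *Under (A1) and (A2), the recursion (3) has a unique solution, and $Y_k,\rho_k,\Lambda_k,\Gamma_k\in L^2_k$ for all $k$.*

*Proof.* If $Y_k\in L^2_k$, then $\rho_k,\Lambda_k,\Gamma_k\in L^2_k$ by (4). This applies to $k=N$. If $\Lambda_{k+1}\in L^2_{k+1}$, then (3) defines $Y_k$, and the conditional Cauchy–Schwarz inequality and (1) give

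$$
|Y_k|^2\le K\,\mathbb E\big[|\Lambda_{k+1}|^2\mid\mathcal F_k\big].
$$

Hence $Y_k\in L^2_k$, and backward induction applies. $\square$

### 2.3. The increment formula.

Let $R_k$ be the first-order Taylor remainder of $H_k$ at $z_k^*$:

$$
R_k(z)=H_k(z)-H_k(z_k^*)-\langle\Lambda_k,x-X_k^*\rangle-\langle\Gamma_k,v-u_k^*\rangle. \tag{5}
$$

**Lemma 2.3.** *Under (A1) and (A2), every $u\in\mathcal U$ satisfies*

$$
J(u)-J(u^*)=\mathbb E\sum_{k\in\mathcal T}\langle\Gamma_k,u_k-u_k^*\rangle+\mathbb E\sum_{k=0}^NR_k(z_k). \tag{6}
$$

*Proof.* By Lemmas 2.1 and 2.2, $|f_k(z_k)||V_k||\Lambda_{k+1}|$ is integrable, as is every term below. Since $f_k(z_k)$ is $\mathcal F_k$-measurable, (3) and (2) give

$$
\mathbb E\langle f_k(z_k),Y_k\rangle=\mathbb E\langle f_k(z_k)V_k,\Lambda_{k+1}\rangle=\mathbb E\langle X_{k+1},\Lambda_{k+1}\rangle,\qquad k\in\mathcal T.
$$

Summing over $k$, we obtain

$$
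J(u)=\mathbb E\sum_{k=0}^NH_k(z_k)-\mathbb E\sum_{k=1}^N\langle\Lambda_k,X_k\rangle .
$$

Subtract the same identity for $u^*$ and insert (5). The terms containing $\Lambda_k$ cancel, because $X_0=X_0^*$. Since $u_N=u_N^*$, what remains is (6). $\square$

### 2.4. The maximum principle.

We first prove the necessary condition, which contains Theorem 2.6 of [15].

**Theorem 2.4.** *Assume (1), (A1) and (A2). Let $u^*$ be optimal for Problem (OCP), and let $\{(P_k,Q_k)\}$ solve (3). Then, almost surely,*

$$
\big\langle H_v(k,X_k^*,u_k^*,P_k,Q_k),\,v-u_k^*\big\rangle\ge0\qquad\text{for all }v\in U_k,\ k\in\mathcal T. \tag{7}
$$

*Proof.* Fix $k\in\mathcal T$ and $v\in U_k$, and put $\Delta=\langle\Gamma_k,v-u_k^*\rangle$. For $0<\varepsilon\le1$, change $u^*$ at time $k$ only, to

$$
u_k^\varepsilon=u_k^*+\varepsilon\,\mathbf 1_{\{\Delta<0\}}(v-u_k^*).
$$

The resulting control $u^\varepsilon$ is admissible, since $U_k$ is convex and $\Delta$ is $\mathcal F_k$-measurable. Its state-control pairs $z_j^\varepsilon$ equal $z_j^*$ for $j<k$. Each $f_j$ is $L$-Lipschitz, so (2) gives

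$$
|z_j^\varepsilon-z_j^*|\le\varepsilon S_j\quad(k\le j\le N),\qquad\text{where }\ S_k=|v-u_k^*|,\quad S_{j+1}=L|V_j|S_j .
$$

By Lemma 2.1, $S_j\in L^2_j$. Optimality and (6) yield

$$
0\le\frac{J(u^\varepsilon)-J(u^*)}{\varepsilon}=\mathbb E\big[\Delta\mathbf 1_{\{\Delta<0\}}\big]+\sum_{j=k}^N\mathbb E\,\frac{R_j(z_j^\varepsilon)}{\varepsilon}.
$$

As $\varepsilon\downarrow0$, each $R_j(z_j^\varepsilon)/\varepsilon$ tends to $0$ pointwise, because $H_j$ is differentiable at $z_j^*$. By (4) and the mean value inequality, its absolute value is at most $(2\rho_j+LS_j)S_j$, which is integrable. Dominated convergence gives $\mathbb E[\Delta\mathbf 1_{\{\Delta<0\}}]\ge0$, that is, $\Delta\ge0$ almost surely. Letting $v$ range over a countable dense subset of $U_k$ proves (7). $\square$

The same formula gives the sufficient condition, which contains Theorem 2.7 of [15].

**Theorem 2.5.** *Assume (1), (A1) and (A2). Let $u^*\in\mathcal U$, and let $\{(P_k,Q_k)\}$ solve (3). Suppose that, almost surely, $h$ and $H(k,\cdot,\cdot,P_k,Q_k)$, $k\in\mathcal T$, are convex and (7) holds. Then $u^*$ is optimal.*

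*Proof.* The first sum in (6) is nonnegative by (7). The second is nonnegative because a convex function lies above its tangent planes. $\square$

**Remark 2.** If (7) is only known to hold almost surely for each fixed $v$, the countable dense subset used above gives the form stated here. So the two readings of (7) are equivalent.

## 3. Maximum principle for discrete-time stochastic games.

### 3.1. The nonzero-sum game.

Let the control be a pair $(u_1,u_2)\in\mathcal U_1\times\mathcal U_2$, where $\mathcal U_i$ is defined as $\mathcal U$ was, with convex domains $U_{i,k}$. Player $i$ minimizes a cost $J_i$ with data $(l_i,h_i)$. Assume (1), and assume (A1) and (A2) for both costs, with $v=(v_1,v_2)$. An equilibrium point is a pair in which each control is optimal against the other. Given an admissible pair $(u_1^*,u_2^*)$, let $Y_k^i$ and $H_k^i$ be constructed from $J_i$ as in Section 2.2.

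**Theorem 3.1.** *Under these assumptions, an equilibrium point satisfies, almost surely,*

$$
\langle\partial_{v_i}H_k^i(z_k^*),\,v-u_{i,k}^*\rangle\ge0\qquad\text{for all }v\in U_{i,k},\ k\in\mathcal T,\ i=1,2. \tag{8}
$$

*Conversely, suppose that (8) holds, each $h_i$ is convex, and each $H_k^i$ is convex in $(x,v_i)$ when the other control is fixed at $u^*_{3-i,k}$. Then $(u_1^*,u_2^*)$ is an equilibrium point.*

*Proof.* Substitute $u_{3-i}^*$ into the coefficients. The problem of player $i$ then satisfies (A1) and (A2), with $\zeta_k+L|u^*_{3-i,k}|$ in place of $\zeta_k$, and its adjoint process is $Y^i$. Apply Theorems 2.4 and 2.5. $\square$

### 3.2. The zero-sum game.

Now let $J_1=J$ and $J_2=-J$, so that equilibrium points are the saddle points of $J$. Write $H_k=H_k^1$.

**Theorem 3.2.** *Under the assumptions of Section 3.1, a saddle point satisfies, almost surely,*

$$
\langle\partial_{v_1}H_k(z_k^*),v_1-u_{1,k}^*\rangle\ge0\ge\langle\partial_{v_2}H_k(z_k^*),v_2-u_{2,k}^*\rangle
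$$

*for all $v_i\in U_{i,k}$ and $k\in\mathcal T$. These inequalities are also sufficient if $h$ is affine, each $H_k(\cdot,\cdot,u_{2,k}^*)$ is convex, and each $H_k(\cdot,u_{1,k}^*,\cdot)$ is concave.*

*Proof.* Backward induction in (3) gives $Y_k^2=-Y_k^1$ and $H_k^2=-H_k^1$. Apply Theorem 3.1. $\square$

## 4. Applications.

### 4.1. Example 1.

This example has heavy-tailed noise. Take $n=m=d=1$, $U_k=\mathbb R$ and $\beta=2$. Let the $W_k$ be independent and identically distributed, with mean $0$, variance $1$ and no finite moment of order greater than $2$, and use their natural filtration. Consider

$$
X_{k+1}=X_k+u_k+u_kW_k,\qquad X_0=1,\qquad J(u)=\tfrac12\,\mathbb E X_N^2 .
$$

The control $u_k^*=-X_k^*/2$ gives $X_{k+1}^*=X_k^*(1-W_k)/2$, so it is admissible. Here $H=(x+v)p+vq$, and backward induction in (3) yields

$$
P_k=-Q_k=2^{k-N}X_k^*,\qquad k\in\mathcal T.
$$

Therefore $\Gamma_k=P_k+Q_k=0$, and $u^*$ is optimal by Theorem 2.5. For $1\le k\le N-1$, the variables $P_k$ and $Q_k$ have no finite moment of order greater than $2$. Thus the exponent in Lemma 2.2 cannot be raised under our assumptions.

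### 4.2. Example 2.

The conditioning in (1) cannot simply be dropped. Let $N=2$ and $W_1=W_0$, where $W_0$ has a finite second moment and an infinite fourth moment. For $X_{k+1}=X_kW_k$, $X_0=1$, $l=0$ and $h(x)=x^2$, the cost is $\mathbb EW_0^4=\infty$.

## 5. Comparisons and concluding remarks.

The proof in [15] has the following steps.

1. The variational equation is introduced and solved by products of random matrices.
2. The derivative of the cost is expressed through its solution (Lemma 2.2 there). The convergence argument is left to the reader as standard. Versions of it are written out in [7, Proposition 4.2 and Theorem 4.3] and [1, Lemmas 6–8].
3. The integrability of the adjoint process is tracked through a chain of Hölder exponents (Lemma 2.3 there).
4. The adjoint equation is solved explicitly (Lemma 2.4 there).
5. A duality relation is obtained by exchanging double sums (Lemma 2.5 there).
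6. A second duality computation proves sufficiency.

In the present proof, steps 1 and 4 disappear. Step 2 is replaced by a Lipschitz bound and one use of dominated convergence, with no limit taken in the state equation. Step 3 becomes one conditional Cauchy–Schwarz inequality, and steps 5 and 6 become the single summation in Lemma 2.3.

Remarks 1 and 2 of [15] suggest that (H3) is close to necessary. Lemma 2.2 shows that it is superfluous under the conditional moment bound already assumed there. Credit for weakening (H3) in related models belongs to [7] and [6], which use explicit product formulas for the adjoint process. Its square integrability by backward induction is noted in [1, Remark 3] for centered noises and Lipschitz costs. These three papers treat robust or mean-field problems that we do not cover, but their arguments retain steps 1, 2 and 4 when specialized to a single model without mean-field terms. We know [2], [9] and [10] through the accounts in [1], [6] and [15], and make no step-by-step comparison with them.

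Another known route is the pathwise chain rule, or backpropagation; see [4] for the deterministic case and [3] for its combination with conditional expectations. For Problem (OCP), it needs a majorant like $S_j$ in order to differentiate under the expectation. It also needs a second, non-adapted adjoint process, integrability estimates for that process, and the identification of its conditional expectations with the solution of (3). Sufficiency then requires a separate argument. Formula (6) uses only the adjoint process named in the theorem and gives both conditions at once.
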